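\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\sign{\textup{sign}}
\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\def\K{\mathcal{K}}

\title{Sparse Classification Without Normality or Independence:\\ Sharp Error Rates for Small, Randomly Placed Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fisher's discriminant is derived from means and covariances alone, but its optimality theory in high dimensions relies on normality, independence or a structured covariance matrix. We determine the worst-case cost of removing these assumptions together. Two groups have $p$ features and $n$ observations, with $\log p\ll n\le p$. The mean differences are small, independent and identically distributed, and independent of the noise; on average at most $p^{-c}\sqrt{np}$ of them are non-zero. Each noise coordinate has variance at most one and a bounded third moment, and the joint distribution of the noise is arbitrary and unknown. Suppose that under white Gaussian noise the Bayes rule, given any fixed fraction less than one of the observations, has error $\Phi(-\Delta)$. We construct one linear rule whose error is asymptotically at most $\Phi(-\Delta)$ if $\Delta\le t_0\approx1.19$, and at most $c_0/\Delta^2$ with $c_0\approx0.166$ otherwise. This function of $\Delta$ cannot be improved, and neither can the exponent in the sparsity level $\sqrt{np}$. For effects of equal magnitude we obtain the limiting minimax error on both sides of the classification boundary. The rule minimizes the empirical error over $o(n)$ variables, which include clusters of features with similar test statistics. Fisher's rule on the same variables runs in polynomial time and has error asymptotically at most $1/(1+\Delta^2)$.
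\end{abstract}

\section{Introduction}\label{sec:intro}

Linear discriminant analysis (LDA) can be justified in two ways. It is the Bayes rule for normal groups with a common covariance matrix, and it maximizes Fisher's ratio of between-group to within-group variance for any distribution with two moments. When the number of features $p$ exceeds the number of observations $n$, the discriminant has to be learned under some sparsity assumption, and the second justification is largely lost. The covariance matrix cannot be estimated \citep{BL}, and feature selection depends on the far tails of $p$ dependent test statistics.

Sharp results are therefore available mainly for special noise distributions. For independent features, \citet{DJ}, \citet{Jin} and \citet{IPT} found the boundary at which classification from rare and weak effects becomes possible; \citet{MK} treat several Gaussian groups. \citet{GP} and \citet{DZ} developed empirical Bayes rules under independence. The closest work to ours is that of \citet{FJY}, who determine the boundary for Gaussian noise whose precision matrix has a polylogarithmic number of non-zero entries in each row. In the related problem of signal detection, \citet{HJ} showed that polynomially decaying correlations are an advantage, and \citet{KG} gave the minimax rates under equicorrelation. At the other extreme, \citet{MPM} allow arbitrary distributions with given moments. Their guarantee is the Chebyshev-type bound $1/(1+\Delta^2)$, where $2\Delta$ is the Mahalanobis distance between the groups, and it does not address what can be learned when $p\gg n$.

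Our starting point is the paper of \citet{GBW}. They adopt Fisher's formulation because it does not require normality. They also argue, from a formula of \citet{Cochran} for equicorrelated normal features with known parameters, that correlation is favorable when few features are relevant. Finally, to obtain sparser solutions, they cluster features by their t-statistics and apply the discriminant to the cluster averages, which they call meta-features. The first two points suggest a general question. If the relevant features are few and are placed without regard to the noise, how much harder can classification be under an \emph{arbitrary} unknown noise distribution than under white Gaussian noise?

We answer this question for small effects, and meta-features are the main tool. We assume bounds on the second and third moments of each noise coordinate, and nothing about their joint distribution. Allow a vanishing proportion of extra observations. If the Bayes error under white Gaussian noise is above a threshold of about $11.7\%$, then one rule attains that error under every such noise distribution. Below the threshold there is a price, which we find exactly in the worst case: $5\%$ becomes $6.1\%$, and $1\%$ becomes $3.1\%$. A vanishing error remains vanishing. The price is not caused by correlation. Normal noise with any covariance matrix costs nothing, whereas the least favorable distribution has uncorrelated coordinates.

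Several ingredients are borrowed. Typical projections of a high-dimensional vector are close to scale mixtures of normals \citep{Sudakov,DF}, and the extremal tail problem for such mixtures is studied by \citet{CMS}. \citet{Efron} describes the effect of correlation on a histogram of normal statistics by Hermite polynomials. Our preprocessing is related to the truncation of \citet{Catoni} and the pairwise merging of \citet{LNW}. The main new step shows that after this preprocessing, dependence and nonnormality affect the bivariate densities of the test statistics only through a polynomial of degree $o(\log p)$, up to an error smaller than any power of $p$. A linear combination of $O(\log p)$ meta-features can cancel all such polynomials and still retain the signal.

Section~\ref{sec:method} gives the model and the classifier. Section~\ref{sec:effect} states the error bounds and shows that they are sharp. Section~\ref{sec:discuss} discusses limitations. All proofs are in the appendices.

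\section{Discriminant Analysis on Meta-Features}\label{sec:method}

\subsection{The model and the Gaussian benchmark}

An observation from group $y\in\{-1,1\}$ has the form
\[
X=\nu+y\mu+\varepsilon\in\R^p,\qquad \varepsilon\sim Q_y .
\]
The training set has $n/2$ observations from each group, and a new observation has a uniformly distributed label $Y$. Noise vectors of different observations are independent. The effects $\mu_1,\dots,\mu_p$ are drawn independently from a distribution $G$, independently of the noise. Let $\pi=P(\mu_1\ne0)$ and $k=p\pi$. The center $\nu$, the distribution $G$ and the pair $Q=(Q_{1},Q_{-1})$ are unknown and may change with $p$. For fixed $c>0$ and $M\ge2$ we assume the following as $p\to\infty$.
\begin{itemize}
\item[(A1)] $n/\log p\to\infty$ and $n\le p$.
\item[(A2)] $k\le p^{-c}\sqrt{np}$, and $|\mu_1|\le\delta_p$ almost surely for some sequence $\delta_p\to0$.
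\item[(A3)] Under both $Q_1$ and $Q_{-1}$, $E\varepsilon_j=0$, $E\varepsilon_j^2\le1$ and $E|\varepsilon_j|^3\le M$ for every $j$.
\end{itemize}
Write $\mathcal Q_M$ for the class in (A3), and $\varSigma_w$ for the average of the two noise covariance matrices. It may be singular and may have eigenvalues of order $p$. The error $R(h)=P\{h(X)\neq Y\}$ of a trained rule $h$ is averaged over $\mu$, the data and any randomization.

Let $R^*_s$ be the Bayes error for predicting $Y$ from $X\sim N(Y\mu,I)$ and a training statistic with distribution $N(\sqrt s\mu,I)$, when $G$ is known. This is the smallest possible error with $s$ observations, white Gaussian noise and a known center. It is nonincreasing in $s$. We express it as a separation $\Delta^*_s\in[0,\infty]$:
\[
R^*_s=\Phi(-\Delta^*_s).
\]
Here $\Phi$ and $\phi$ are the standard normal distribution function and density.

\textit{Remark:} The lower bound on $n$ in (A1) excludes only a trivial case. If $n=O(\log p)$ and (A2) holds, the $\chi^2$ divergences of the $p$ features from pure noise sum to at most $p\pi^2e^{(n+1)\delta_p^2}\to0$, so $R_n^*\to1/2$.

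\subsection{Construction of the classifier}

Set $\lambda=\sqrt{2\log p}$, $\omega=\min(\log p,\,n/\log p)$, and
\[
n'=\lceil n\omega^{-1/4}\rceil,\quad \tau=\omega^{-1/5}\sqrt{n/\log p},\quad \rho=(\log\omega)^{-1/3},\quad d=\lceil n(\log p)^{-3/4}\rceil .
\]
Arrange the training set into pairs with one observation from each group. Parts 1, 2 and 4 of the sample consist of $n'$ pairs each. Part 3 holds the remaining $n_1=n-6n'=n(1-o(1))$ observations. Algorithm~\ref{alg} uses the first three parts to build a space $\V$ of candidate discriminant vectors.

\begin{algorithm}[!h]
\begin{enumerate}
\item \emph{Winsorize.} Compute the median of each feature in each group on part 1. In parts 2 and 3, replace each entry by the nearest point within distance $\tau$ of the corresponding median. For each pair let $D_t=(X_t^{+}-X_t^{-})/\sqrt2$. Let $W$ be the sample covariance matrix of the $D_t$ in part 2, and let $T=(n_1/2)^{-1/2}\sum D_t$, summed over part 3.
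\item \emph{Pair.} Start with the list of the $p$ coordinate vectors. Find a maximal matching among the pairs $(l,l')$ in the list with $|l^TWl'|>\rho$. If it covers more than half of the list, let $s$ be the more frequent sign of $l^TWl'$ in the matching, replace the list by one vector $l-s\rho l'$ for each matched pair of that sign, and repeat. Otherwise stop, and call the unmatched vectors $l_1,\dots,l_q$.
\item \emph{Cluster.} Let $U_i=l_i^TT+(1+2\rho-l_i^TWl_i)_+^{1/2}Z_i$, with independent $Z_i\sim N(0,1)$. Cut $[-p,p]$ into bins at the points $j/\lambda$, for integers $|j|\le2\lambda^2$. For each bin $I$ form the meta-feature vector $\sum_{i:U_i\in I}l_i$.
\item \emph{Add single features.} Take the $d$ features with the largest $|T_j|$. Also take a control set that contains each feature independently with probability $\pi_0=n/(p\sqrt{\log p})$.
\end{enumerate}
Return the span $\V$ of the vectors in Step 3 and the coordinate vectors of the features in Step 4.
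\caption{Construction of the space of discriminant vectors.}\label{alg}
\end{algorithm}

The dimension of $\V$ is $O_P(n\omega^{-1/2})=o_P(n')$. From each pair in part 4 keep one observation, chosen by a fair coin, and consider the affine functions $v^Tx+v_0$ with $v\in\V$. We define two rules.
\begin{itemize}
\item $\hat h$ is the sign of a function that minimizes the number of errors on this sample.
\item $\hat h_F$ is the sign of a least squares fit to the labels. This is Fisher's LDA in its regression form, and it is computable in polynomial time.
\end{itemize}
Neither rule uses $G$, $Q$, $\nu$, $c$, $M$ or $\delta_p$.

\section{Effect of dependence and nonnormality on the misclassification rate}\label{sec:effect}

\subsection{An unfavorable noise distribution}\label{sec:example}

Let $\varepsilon=\sqrt V Z$, where $Z\sim N(0,I_p)$ and the scalar $V\ge0$ is independent of $Z$ with $EV=1$. The features are uncorrelated and have unit variance. Even if $\nu$, $\mu$ and $V$ are revealed, the error is $E\Phi(-\|\mu\|_2/\sqrt V)$. This leads to the function
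\[
\psi(\Delta)=\sup_{V\ge0,\ EV\le1}E\,\Phi(-\Delta/\sqrt V),\qquad \psi(0)=1/2,\quad\psi(\infty)=0 .
\]
Let $t_0\approx1.191$ be the positive root of $t\phi(t)=2\Phi(-t)$, and let $c_0=t_0^2\Phi(-t_0)\approx0.166$. An elementary calculation, included in Appendix~B, gives
\begin{equation}\label{eq:psi}
\psi(\Delta)=\begin{cases}\Phi(-\Delta)&\text{if }\Delta\le t_0,\\ c_0/\Delta^2&\text{if }\Delta>t_0.\end{cases}
\end{equation}
In the first case the supremum is attained by $V=1$. In the second, $V$ equals $\Delta^2/t_0^2$ with probability $t_0^2/\Delta^2$ and is zero otherwise.

\subsection{Upper bound for arbitrary noise}

In the example the parameters are known, so only the new observation is affected. A general noise distribution can also corrupt the learning of $\mu$. Our main result is that this causes no further loss.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), fix $\alpha\in(0,1)$, and let $\Delta^*=\Delta^*_{(1-\alpha)n}$. Then:
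\begin{itemize}
\item[(a)] $R(\hat h)\le\psi(\Delta^*)+o(1)$;
\item[(b)] $R(\hat h_F)\le1/\{1+(\Delta^*)^2\}+o(1)$;
\item[(c)] if $Q_1=Q_{-1}$ is normal, then $R(\hat h)\le\Phi(-\Delta^*)+o(1)$.
\end{itemize}
\end{theorem}

Since $G$, $Q$ and $\nu$ may be arbitrary sequences, the bounds are uniform over (A2) and (A3). Table~\ref{tab} gives some values.

\begin{table}[h]
\centering
\caption{Error rates in percent, computed from \eqref{eq:psi}.}\label{tab}
\begin{tabular}{lccccc}
\\
White Gaussian noise, $\Phi(-\Delta)$&25.0&10.0&5.0&1.0&0.1\\
Arbitrary noise, $\psi(\Delta)$&25.0&10.1&6.1&3.1&1.7\\
Chebyshev-type bound, $1/(1+\Delta^2)$&68.7&37.8&27.0&15.6&9.5
\end{tabular}
\end{table}

The proof separates two situations. Let $\theta=\sqrt{n_1}\mu$ and $N(a)=pP(|\theta_1|\ge a\lambda)$. Call the sequence of problems \emph{rich} if there are constants $a>0$, $g\ge0$ and $\eta>0$ such that, for all large $p$, the number $N_*=N(a)p^{-g^2}$ satisfies
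\begin{equation}\label{eq:rich}
N_*\ge\eta d\qquad\text{and}\qquad N_*^2\ge np^{1-(a+g)^2+\eta}.
\end{equation}
Under white Gaussian noise, roughly $N_*$ or more relevant features and $p^{1-(a+g)^2}$ irrelevant ones would exceed the threshold $(a+g)\lambda$. Condition \eqref{eq:rich} allows the relevant ones to be a very small minority. This is the case handled by the meta-features.

\begin{proposition}\label{pr:rich}
Assume (A1)--(A3). If the sequence is rich, then $R(\hat h)\to0$ and $R(\hat h_F)\to0$.
\end{proposition}

In the remaining case only effects that can be detected one at a time are useful. For $a_0>0$ call feature $j$ \emph{strong} if $|\theta_j|>a_0\lambda$, and define
\[
\Delta_p^2=pE(\mu_1^2;\ |\theta_1|>a_0\lambda).
\]

\begin{proposition}\label{pr:strong}
Assume (A1)--(A3), that $p/n=p^{\gamma+o(1)}$, and that no subsequence is rich. If $a_0^2>\gamma$ and $\Delta_p\to\Delta\in[0,\infty]$, then statements (a)--(c) of Theorem~\ref{thm:main} hold with $\Delta$ in place of $\Delta^*$.
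\end{proposition}

\begin{proposition}\label{pr:bench}
Assume (A1) and (A2), that $p/n=p^{\gamma+o(1)}$, and that no subsequence is rich. If $0<\sigma<1$ and $\sigma^2a_0^2<\max(\gamma,c)$, then $R^*_{\sigma^2n_1}\ge\Phi(-\Delta_p)-o(1)$.
\end{proposition}

\subsection{The minimax error for effects of equal magnitude}

For $0<\gamma<1$ and $\beta>\gamma/2$ define
\[
r^*(\beta,\gamma)=\begin{cases}\beta-\gamma/2&\text{if }\beta\le3\gamma/4,\\ \big(\sqrt\gamma-\sqrt{(\gamma-\beta)_+}\big)^2&\text{if }\beta>3\gamma/4.\end{cases}
\]
For $\beta<\gamma$ this is the known classification boundary under white Gaussian noise \citep{Jin,FJY}.

\begin{theorem}\label{thm:minimax}
Let $n=p^{1-\gamma+o(1)}$ and $k=p^{1-\beta+o(1)}$, with $0<\gamma<1$ and $\beta>\gamma/2$. Suppose that all non-zero effects have absolute value $\delta_p\to0$, and that
\[
n\delta_p^2/(2\log p)\to r\in[0,\infty],\qquad k\delta_p^2\to\Delta^2\in(0,\infty].
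\]
Let $M\ge2$, and $M\ge2\Delta$ if $\Delta$ is finite. Then
\[
\inf_h\ \sup_{\nu,\ Q\in\mathcal Q_M}R(h)\longrightarrow\begin{cases}1/2&\text{if }r<r^*(\beta,\gamma),\\ \psi(\Delta)&\text{if }r>r^*(\beta,\gamma).\end{cases}
\]
The infimum is over all rules, including those that use $G$, and $\hat h$ attains the limit. The benchmark $R_n^*$ tends to $1/2$ and to $\Phi(-\Delta)$ in the two cases.
\end{theorem}

\textit{Remark:} Take $r=\infty$ and any finite $\Delta$. Then $\Delta^*_{(1-\alpha)n}\to\Delta$, so the function $\psi$ in Theorem~\ref{thm:main}(a) cannot be replaced by a continuous function that is smaller at any point, whatever rule is used. When $\Delta=\infty$, the polynomial-time rule $\hat h_F$ has vanishing error for all $r>r^*$ and all noise distributions in $\mathcal Q_M$.

\subsection{The role of sparsity}

The level $\sqrt{np}$ in (A2) is sharp up to the factor $p^{-c}$. The counterexample is the equicorrelated model considered by \citet{GBW}.

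\begin{proposition}\label{pr:dense}
Suppose that $k/\sqrt{np}\to\infty$ and $k\le p/2$. There is a sequence $\delta_p\to0$ such that, if all non-zero effects equal $\delta_p$, then $R_s^*\to0$ uniformly in $s\ge0$, while under the noise distribution $N\{0,(I+\mathbf 1\mathbf 1^T)/2\}$ every rule has error at least $1/2-o(1)$.
\end{proposition}

\section{Discussion}\label{sec:discuss}

For sparse, small and randomly placed effects, the white Gaussian model predicts what can be achieved under any noise distribution with unit variances and bounded third moments, after the explicit correction \eqref{eq:psi}. This gives a general form to the claim of \citet{GBW} about correlation and sparsity. It also gives their meta-features a second use: fitting a discriminant to them removes dependence that is too weak to estimate but large enough to matter in a sum over many features.

The results have limitations. They are asymptotic, the convergence provided by the proofs is slow, and we make no claim about the performance of Algorithm~\ref{alg} at practical sample sizes. Independence of $\mu$ and the noise is essential, since otherwise all relevant features could be copies of one another. For effects of unequal magnitude, Theorem~\ref{thm:main}(a) is sharp in the worst case over $G$, and we have not determined the minimax error for each $G$. Finally, the exact constant is attained by minimizing the empirical error. We do not know whether it can be attained in polynomial time.

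\appendix

\section*{Appendix A: Properties of Algorithm~\ref{alg}}

Throughout, (A1)--(A3) hold and $p$ is large. Constants $C$ may depend on $M$ and on fixed exponents. Note that $\pi\le p^{-c}$, $\omega\to\infty$ and $\omega\le\log p$. ``With high probability'' means with probability tending to one.

\subsection*{A.1. Winsorizing and pairing}

Medians are location equivariant. Hence $D_t=\sqrt2\mu+e_t$, where $e_t$ is a function of the noise alone. The matrix $W$ and the vectors $l_i$ are therefore functions of the noise in parts 1 and 2. Write
\[
T=\theta+\xi,\qquad m_i=l_i^T\theta,\qquad U_i=m_i+\zeta_i .
\]

\begin{lemma}\label{lem:prep}
With high probability the noise in parts 1 and 2 is such that, conditionally on it, the following hold with uniform $o(1)$ terms.
\begin{itemize}
\item[(i)] $q\ge p\omega^{-o(1)}$ and $\|l_i\|_1\le\omega^{o(1)}$. The $m_i$ are i.i.d.\ and independent of $\zeta$, and $\pi':=P(m_i\ne0)\le\pi\omega^{o(1)}$. For $x>0$, $P(\pm m_i\ge x)\ge P(\pm\theta_1\ge x)/2$.
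\item[(ii)] For $i\neq j$ and $z\in\mathbb C^2$ with $|z|\le\lambda\omega^{1/10}$,
\[
Ee^{z_1\zeta_i+z_2\zeta_j}=\exp\{(z_1^2+z_2^2)/2+\mathcal R(z)\},\qquad|\mathcal R(z)|\le4\rho(|z|^2+\lambda^2).
\]
\item[(iii)] For fixed $b>0$, both $P(|\zeta_i|>b\lambda)$ and $P(|\xi_j|>b\lambda)$ are at most $p^{-b^2+o(1)}$.
\end{itemize}
\end{lemma}

\begin{proof}
By the inequalities of Chebyshev and Hoeffding, all $2p$ medians of the noise in part 1 lie in $[-2,2]$, except with probability $2pe^{-n'/8}\to0$. Condition on that part. Winsorizing is 1-Lipschitz, and it changes $\varepsilon_j$ by at most $|\varepsilon_j|1\{|\varepsilon_j|>\tau/2\}$. So the $e_t$ are i.i.d.\ with
\[
|e_{tj}|\le2\tau,\qquad\textup{var}(e_{tj})\le1,\qquad|Ee_{tj}|\le C\tau^{-2}.
\]
In particular $|E\xi_j|\le C\lambda\omega^{-1/10}$. Let $\varSigma=\textup{cov}(e_t)$. The products $e_{ti}e_{tj}$ are bounded by $4\tau^2$ and have variance at most $C\tau^2$, and $\tau^2\log p/n'\le\omega^{-3/20}$. Bernstein's inequality gives $\max_{i,j}|W_{ij}-\varSigma_{ij}|\le\omega^{-1/20}$ with high probability. Condition on part 2 as well.

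Initially the largest value of $l^TWl$ in the list is at most $1+\rho\le3/2$. Each round of Step 2 lowers it by at least $2\rho^2-3\rho^2/2$. Since $W$ is positive semidefinite, the number of rounds $J$ is at most $3/\rho^2$, and $8^J=\omega^{o(1)}$. A round divides the length of the list by at most 8, so $q\ge p8^{-J}/2$. By induction the vectors in the list have disjoint supports of size $2^J$ and the same multiset of coefficients. These lie in $[-1,1]$, and one of them equals 1. This proves (i); for its last claim, require all effects in the support except the one with coefficient 1 to vanish.

By maximality of the matching, $|l_i^TWl_j|\le\rho$ for $i\ne j$. Also $|l_i^T(W-\varSigma)l_j|\le\omega^{-1/20+o(1)}\le\rho$ for all $i,j$. Thus the covariance matrix of $(\zeta_i,\zeta_j)$ is within $5\rho$ of the identity in operator norm, and its mean has length at most $\rho\lambda$. After centering, $(\zeta_i,\zeta_j)$ is the sum of a normal vector and independent centered vectors $x_t$, with $|x_t|\le\omega^{-1/5+o(1)}/\lambda$ and $\sum_tE|x_t|^2\le3$. For the stated $z$ we have $|z^Tx_t|\le\omega^{-1/10+o(1)}=o(\rho)$, and
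\[
\log Ee^{z^Tx_t}=E(z^Tx_t)^2/2+O(E|z^Tx_t|^3).
\]
Summing gives $|\mathcal R(z)|\le3\rho|z|^2+\rho\lambda|z|$, which implies (ii). Chernoff's bound gives (iii) for $\zeta_i$. The same expansion gives it for $\xi_j$, whose variance is at most one.
\end{proof}

From now on we condition on noise in parts 1 and 2 with these properties. The normal variable added in Step 3 then has variance at least $\rho$.

\subsection*{A.2. A polynomial approximation to the joint densities}

Let $\kappa=\rho^{-1/2}/4$ and $L=\lceil\log p/\sqrt{\log\kappa}\rceil$. Then $L=o(\log p)$, while $\kappa^{-L}$ is smaller than any fixed power of $p$. Let $\mathcal P$ be the space of polynomials in one variable of degree less than $L$.

\begin{lemma}\label{lem:edge}
Let $F\in L^1(\R)$, and suppose that for some number $\bar F$ we have $\int FP\phi=\bar F\int P\phi$ for all $P\in\mathcal P$. For every fixed $K$, uniformly in $F$ and $i\neq j$,
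\[
EF(\zeta_i)=\bar F+O(p^{-K}\|F\|_{L^1}),\qquad EF(\zeta_i)F(\zeta_j)=\bar F^2+O(p^{-K}\|F\|_{L^1}^2).
\]
\end{lemma}

\begin{proof}
Write the characteristic function of $(\zeta_i,\zeta_j)$ as $\chi(s)=e^{-(s_1^2+s_2^2)/2}H(s)$. The function $H$ is entire and $H(0)=1$. By Lemma~\ref{lem:prep}(ii), $|H(s)|\le\exp\{4\rho(|s|^2+\lambda^2)\}$ for complex $|s|\le\lambda\omega^{1/10}$. Let $H_L$ be its Taylor polynomial of total degree less than $L$.

For real $|s|\le\lambda/\rho$, Cauchy's estimate for $z\mapsto H(zs)$ on the circle $|z|=\kappa$ gives
\[
|H(s)-H_L(s)|\le2\kappa^{-L}\exp(|s|^2/4+4\rho\lambda^2).
\]
For real $|s|>\lambda/\rho$, the added normal variables give $|\chi(s)|\le e^{-\rho|s|^2/2}$. In this range Cauchy's estimate on $|z|=\lambda/|s|$, together with $L\le\lambda^2/4$, gives
\[
|H_L(s)|\le Le^{8\rho\lambda^2}(|s|/\lambda)^L\le p^{o(1)}e^{|s|^2/4}.
\]
Integrating over the two ranges,
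\[
\int_{\R^2}|\chi(s)-e^{-|s|^2/2}H_L(s)|\,ds\le p^{o(1)}(\kappa^{-L}+p^{-1/\rho})=O(p^{-K}).
\]
By Fourier inversion, the density of $(\zeta_i,\zeta_j)$ is uniformly within $O(p^{-K})$ of $\phi(x)\phi(y)P_{ij}(x,y)$. Here $P_{ij}$ is a polynomial of degree less than $L$, and this product integrates to $H_L(0)=1$. Apply the hypothesis on $F$ to each monomial of $P_{ij}$ to obtain the second claim. The first follows in the same way in one dimension.
\end{proof}

The next lemma shows that large values of the noise occur about as often as under independence, not only on average but with high probability.

\begin{lemma}\label{lem:count}
Fix $g\ge0$ and $u<g$. For a non-random set $I$ with $|I|\ge p^{g^2}$, with high probability at least $|I|p^{-g^2}/2$ indices $i\in I$ have $\zeta_i\ge u\lambda$. The convergence is uniform in $I$.
\end{lemma}

\begin{proof}
If $g=0$, then $u<0$, and Lemma~\ref{lem:prep}(iii) and Markov's inequality suffice. Otherwise we may assume $u>0$. Choose $u'>u$ with $2u'^2-u^2<g^2$. Let $P_0,\dots,P_{L-1}$ be the Legendre polynomials, orthonormal for Lebesgue measure on $[u\lambda,u'\lambda]$. The standard Legendre polynomial of degree $j$ is bounded by $(2\max(1,|x|))^j$, so $|P_j(x)|\le\{C(1+|x|/\lambda)\}^L$ on $\R$. Consequently both $\int|P_j|\phi$ and the maximum of $|P_j|$ on the interval are at most $C^L=p^{o(1)}$. The function
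\[
F(x)=\frac{1\{u\lambda\le x\le u'\lambda\}}{\phi(x)}\sum_{j<L}P_j(x)\int P_j\phi
\]
satisfies the hypothesis of Lemma~\ref{lem:edge} with $\bar F=1$, and $\|F\|_\infty\le p^{u'^2+o(1)}\le p^{g^2}$. Hence $\sum_{i\in I}F(\zeta_i)$ has mean $|I|+o(1)$ and variance at most $|I|p^{2u'^2-u^2+o(1)}+o(1)=o(|I|^2)$. It exceeds $|I|/2$ with high probability, and then at least $|I|p^{-g^2}/2$ of its terms are non-zero.
\end{proof}

\subsection*{A.3. Weights for the meta-features}

Let $\K f(x)=Ef(x+m_1)$, and write $\|\cdot\|_\phi$ for the norm of $L^2(\phi)$.

\begin{lemma}\label{lem:step}
For every bounded $f_0$ there is a function $f_1$, constant on each bin and zero outside $[-2\lambda,2\lambda]$, such that $\K(f_0-f_1)$ is orthogonal to $\mathcal P$ in $L^2(\phi)$ and $\|f_1\|_\infty\le p^{o(1)}\|\K f_0\|_\phi$.
\end{lemma}

\begin{proof}
For $P\in\mathcal P$, let $\bar P$ equal the $\phi$-average of $P$ on each bin of length $1/\lambda$, and zero elsewhere. For the orthonormal Hermite polynomials $h_j$ and any fixed $0<t<1$, Mehler's formula gives
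\[
\sum_{j<L}h_j(x)^2\le t^{-L}(1-t^2)^{-1/2}e^{tx^2}\le p^{8t+o(1)}\qquad(|x|\le2\lambda).
\]
Since $t$ is arbitrary, $\|\bar P\|_\infty\le p^{o(1)}\|P\|_\phi$.

On each short bin $\phi$ varies by a factor at most $e^2$, and the short bins cover $[-\lambda,\lambda]$. Use the Poincar\'e inequality on these bins, with $\|P'\|_\phi^2\le L\|P\|_\phi^2$. Outside them use Cauchy--Schwarz and the hypercontractive bound $(\int P^4\phi)^{1/2}\le3^L\|P\|_\phi^2$. This gives
\[
\|P-\bar P\|_\phi^2\le C(L/\lambda^2+3^Lp^{-1/2})\|P\|_\phi^2=o(\|P\|_\phi^2).
\]
Also $\|\K\bar P-\bar P\|_\infty\le2\pi'\|\bar P\|_\infty=o(\|P\|_\phi)$. Let $\Pi$ be the orthogonal projection onto $\mathcal P$. The map $P\mapsto\Pi\K\bar P$ is thus within $o(1)$ of the identity in operator norm. Solve $\Pi\K\bar P=\Pi\K f_0$ and take $f_1=\bar P$.
\end{proof}

\subsection*{A.4. The final fit}

\begin{lemma}\label{lem:fit}
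Let $v$ be a random vector that belongs to $\V$ with high probability. It may depend on $\mu$ and on everything used in Algorithm~\ref{alg}. If $\varepsilon$ is the noise of the new observation, then
\[
R(\hat h)\le P(v^T\mu+Yv^T\varepsilon\le0)+o(1),\qquad
R(\hat h_F)\le E\frac{v^T\varSigma_wv}{v^T\varSigma_wv+(v^T\mu)^2}+o(1),
\]
where $0/0$ is read as 1.
\end{lemma}

\begin{proof}
Condition on $\mu$, $\V$ and $v\in\V$. The retained observations in part 4 and the new observation are i.i.d. The classifiers under consideration have Vapnik--Chervonenkis dimension at most $\dim\V+1$. So the expected error of $\hat h$ exceeds that of $\sign\{v^T(x-\nu)\}$ by at most $C\{(\dim\V+1)/n'\}^{1/2}$ \citep[Chapters~3--4]{DL}. This proves the first bound.

For the second we use a leave-one-out argument, as in \citet{FW}. Add the new observation to the regression, and let $\hat r$ and $\hat\ell$ be its residual and leverage. By exchangeability, $E\hat\ell\le(\dim\V+1)/(n'+1)$, and $E\hat r^2$ is at most the mean squared error of any fixed function in the class. For the best multiple of $v^T(x-\nu)$, this mean squared error is the ratio in the statement. If $\hat\ell<1$, the prediction residual of the original fit is $\hat r/(1-\hat\ell)$, and a misclassification requires it to be at least one in absolute value. Hence the conditional error is at most $E\hat\ell/\eta+E\hat r^2/(1-\eta)^2$ for every $\eta\in(0,1)$. Let $\eta\to0$ slowly.
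\end{proof}

\section*{Appendix B: Proofs of the results of Section~\ref{sec:effect}}

\begin{proof}[Proof of \eqref{eq:psi}]
Let $f(x)=\Phi(-\Delta/\sqrt x)$ and $t=\Delta/\sqrt x$. Then $f'(x)=t^3\phi(t)/(2\Delta^2)$, so $f$ is convex up to $\Delta^2/3$ and concave afterwards. The ratio $f(x)/x=t^2\Phi(-t)/\Delta^2$ is largest at $x_0=\Delta^2/t_0^2>\Delta^2/3$. The least concave majorant of $f$ is therefore $c_0x/\Delta^2$ on $[0,x_0]$ and $f(x)$ afterwards. It is increasing, so by Jensen's inequality its value at 1 bounds $\psi(\Delta)$. The distributions in Section~\ref{sec:example} attain this value.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:rich}]
By Lemma~\ref{lem:fit} and Chebyshev's inequality, it suffices to find $v\in\V$ with $v^T\mu>0$ with high probability and $v^T\varSigma_wv/(v^T\mu)^2=o_P(1)$. By symmetry, and by passing to subsequences, assume that $pP(\theta_1\ge a\lambda)\ge N(a)/2$.

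\emph{1. Choice of $v$.} If $a+g>3/2$ take $b=3/2$, and otherwise take $b>0$ slightly below $a+g$. Put $B=p^{1-b^2}+p\pi^2$. By (A2), $p\pi^2\le np^{-2c}$, and by \eqref{eq:rich}, $N_*\ge np^{-o(1)}$. These facts and the second part of \eqref{eq:rich} give, for some $\eta'>0$,
\begin{equation}\label{eq:margin}
N_*^2\ge p^{\eta'}nB .
\end{equation}
Let $t$ be the bin edge nearest to $b\lambda$, and let $f_0=1_{(t,p]}$. Take $f_1$ from Lemma~\ref{lem:step}, and set
\[
f=f_0-f_1,\qquad F=\K f,\qquad v=\sum_if(U_i)l_i\in\V .
\]
Since $\|\K f_0\|_\phi\le\|f_0\|_\phi+\pi'$, we have $\|f_1\|_\infty\le p^{o(1)}\sqrt{B/p}$. With high probability $\max_i|\zeta_i|\le2\lambda$. On this event all $|U_i|<p$, because $|m_i|\le\omega^{o(1)}\sqrt n$.

\emph{2. The number of selected effects.} Fix $0<a'<\min(a,b)$ with $2a'b<c$, and let
\[
S=\#\{i:m_i\ge a'\lambda,\ t<U_i\le p\}.
\]
The set $I=\{i:m_i\ge a\lambda\}$ is independent of $\zeta$. Its size is binomial with mean at least $qN(a)/(4p)\ge p^{g^2}N_*\omega^{-o(1)}$, and $N_*\omega^{-o(1)}\to\infty$. Apply Lemma~\ref{lem:count} conditionally on $I$, with $b-a<u<g$. With high probability,
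\begin{equation}\label{eq:S}
S\ge S_0:=N_*\omega^{-o(1)} .
\end{equation}
Given $\zeta$, the count $S$ is a sum of independent Bernoulli variables, with mean $\bar S$ say. On $\{\bar S>2S_0\}$, Chebyshev's inequality gives $P(S<\bar S/2\mid\zeta)\le2/S_0$. Together with \eqref{eq:S}, this shows that $\bar S\le2S$ with high probability.

\emph{3. The mean.} We have $\sqrt{n_1}v^T\mu=\sum_im_if_0(U_i)-\sum_im_if_1(U_i)$. Work on the event $\max_i|\zeta_i|\le2\lambda$. Positive $m_i$ contribute at least $a'\lambda S$ to the first sum. A negative $m_i$ contributes only if $\zeta_i>t$ and $|m_i|\le2\lambda$, and the expected number of such indices is at most $kp^{-b^2+o(1)}$. In the second sum only indices with $0<|m_i|\le4\lambda$ contribute, and their expected number is at most $kp^{o(1)}$. Since $p^{-b^2}\le\sqrt{B/p}$ and $k\sqrt{B/p}\le\sqrt{nB}$, it follows from \eqref{eq:margin} and \eqref{eq:S} that with high probability
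\begin{equation}\label{eq:mean}
\sqrt{n_1}v^T\mu\ge a'\lambda S-p^{o(1)}\sqrt{nB}\ge a'\lambda S/2 .
\end{equation}

\emph{4. The variance.} The matrix $\varGamma_{ij}=l_i^T\varSigma_wl_j$ is positive semidefinite, and $|\varGamma_{ij}|\le\omega^{o(1)}$. Write $f(U_i)=F(\zeta_i)+r_i$. Then
\[
v^T\varSigma_wv\le2\sum_{i,j}\varGamma_{ij}F(\zeta_i)F(\zeta_j)+2\sum_{i,j}\varGamma_{ij}r_ir_j,
\]
and both sums are nonnegative.

For the first sum, Lemma~\ref{lem:edge} applies with $\bar F=0$ and $\|F\|_{L^1}\le\|f\|_{L^1}\le2p$. Since $B\ge p^{-2}$, the off-diagonal terms have total expectation $o(B)$. On the diagonal use $|F|\le f_0+\pi'+\|f_1\|_\infty$ and Lemma~\ref{lem:prep}(iii). The first sum thus has expectation at most $p^{o(1)}B$.

Given $\zeta$, the $r_i$ are independent and centered. So the conditional expectation of the second sum is at most
\[
\omega^{o(1)}\sum_iE\{f(U_i)^2\mid\zeta\}\le\omega^{o(1)}\Big[\bar S+p\|f_1\|_\infty^2+\sum_i\big(1\{\zeta_i>t\}+\pi'1\{\zeta_i>t-a'\lambda\}\big)\Big].
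\]
The last sum has expectation at most $p^{1-b^2+o(1)}+p^{1-c-(b-a')^2+o(1)}\le p^{o(1)}B$. By Markov's inequality, $v^T\varSigma_wv=O_P(\omega^{o(1)}S+p^{o(1)}B)$. Combining this with \eqref{eq:S} and \eqref{eq:mean},
\[
\frac{v^T\varSigma_wv}{(v^T\mu)^2}=O_P\left(\frac{\omega^{o(1)}n}{N_*\log p}+\frac{p^{o(1)}nB}{N_*^2}\right).
\]
The first term is at most $(\log p)^{-1/4+o(1)}$ because $N_*\ge\eta d$. The second tends to zero by \eqref{eq:margin}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:strong}]
If $\Delta=0$, then (b) is trivial, and (a) and (c) hold because the Vapnik--Chervonenkis bound also compares $\hat h$ with a constant rule. Assume $\Delta>0$.

\emph{1. Most strong features are retained.} We have
\begin{equation}\label{eq:poor}
N(a)p^{-g^2}=o(d)\qquad\text{whenever }a>0,\ g\ge0,\ a+g>\sqrt\gamma .
\end{equation}
Otherwise $N_*\ge\eta d$ along a subsequence, so $N_*^2\ge np^{1-\gamma-o(1)}$ and the subsequence is rich.

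Choose $\sqrt\gamma<b<a_0$ and an integer $K\ge3$ such that $\eta=b/K$ satisfies $b-2\eta>\sqrt\gamma$. Group the features by the integer part of $|\theta_j|/(\eta\lambda)$, merging all values from $K-2$ onwards. Lemma~\ref{lem:prep}(iii) and \eqref{eq:poor} give
\[
E\#\{j:|T_j|>b\lambda\}\le p^{1-(b-2\eta)^2}+\sum_{i=1}^{K-2}N(i\eta)p^{-\{(K-2-i)\eta\}^2}=o(d).
\]
So with high probability all features with $|T_j|>b\lambda$ are retained in Step 4. Let
\[
A=\{j:\ |\xi_j|\le(a_0-b)\lambda,\ \text{and $j$ is strong or a control}\}.
\]
With high probability, every vector supported on $A$ belongs to $\V$.

\emph{2. The effects on $A$.} The condition on $\xi_j$ holds for $p(1-o_P(1))$ features and is independent of $\mu$ and the control set. By \eqref{eq:poor}, a feature is strong with probability $o(d/p)=o(\pi_0)$. Hence $|A|=p\pi_0(1+o_P(1))\to\infty$. Given $\xi$ and $A$, the variables $\mu_j1\{j\text{ is strong}\}$, $j\in A$, are i.i.d. They are non-zero with probability $o(1)$ and have second moment $(1+o(1))\Delta_p^2/(p\pi_0)$. By Cauchy--Schwarz their squared mean is negligible relative to this second moment.

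Let $u_j$, $j\in A$, be these variables minus their mean, and let $s^2$ be their variance. Then $|A|s^2=\Delta_p^2(1+o_P(1))$ and $|u_j|\le2\delta_p$. Since $\textup{var}(\|u\|_2^2\mid\xi,A)\le4\delta_p^2|A|s^2$, the norm of $u$ concentrates. The effects on $A$ that are not strong belong to controls, and their expected sum of squares is at most $p\pi_0\pi a_0^2\lambda^2/n_1\to0$. Therefore
\begin{equation}\label{eq:u}
\|u\|_2=\Delta_p(1+o_P(1)),\qquad\|\mu_A-u\|_2=o_P(\Delta_p).
\end{equation}

\emph{3. Statement (a).} Let $v_j=u_j-\bar u$ on $A$ and $v_j=0$ elsewhere, where a bar denotes the average over $A$. Since $\|v_A-u\|_2=O_P(s)=o_P(\Delta_p)$, \eqref{eq:u} gives $v^T\mu=\Delta_p^2(1+o_P(1))$. Moreover,
\[
v^T\varepsilon/\Delta_p=\sum_{j\in A}u_j(\varepsilon_j-\bar\varepsilon)/\Delta_p ,
\]
and $u$ is independent of $(Y,\varepsilon)$ given $\xi$ and $A$. Replace the $u_j$ one at a time by independent $N(0,s^2)$ variables, as in Lindeberg's method. By (A3), $E|\varepsilon_j-\bar\varepsilon|^3\le8M$. For a fixed function with three bounded derivatives, its conditional expectation at $-Yv^T\varepsilon/\Delta_p$ therefore changes by at most $C|A|s^2\delta_p/\Delta_p^3=o_P(1)$.

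After the replacement, the variable has the distribution of $(|A|s^2/\Delta_p^2)^{1/2}\sqrt VZ$. Here $Z\sim N(0,1)$ is independent of
\[
V=|A|^{-1}\sum_{j\in A}(\varepsilon_j-\bar\varepsilon)^2,\qquad E(V\mid\xi,A)\le1 .
\]
Fix $0<x<x'<x''<\Delta$, and use a smooth function between $1_{[x'',\infty)}$ and $1_{[x',\infty)}$. By the definition of $\psi$,
\[
P(v^T\mu+Yv^T\varepsilon\le0)\le P(-Yv^T\varepsilon/\Delta_p\ge x'')+o(1)\le\psi(x)+o(1).
\]
Let $x\uparrow\Delta$ and apply Lemma~\ref{lem:fit}.

\emph{4. Statement (b).} For the same vector, $E(v^T\varSigma_wv\mid\xi,A)\le|A|s^2=\Delta_p^2(1+o_P(1))$. The function $x\mapsto x/(x+\Delta_p^4)$ is increasing and concave. Jensen's inequality and Lemma~\ref{lem:fit} give (b).

\emph{5. Statement (c).} Let $\varSigma_A$ be the submatrix of $\varSigma_w$ on $A$, and let $\Pi_A$ project onto its eigenspaces with eigenvalues at most $|A|^{1/2}$. Take $v=\Pi_Au$, extended by zero. The complementary projection has rank at most $|A|^{1/2}$. So $E(\|v_A-u\|_2^2\mid\xi,A)\le s^2|A|^{1/2}$, and again $v^T\mu=\Delta_p^2(1+o_P(1))$.

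The matrix $\varSigma_0=\Pi_A\varSigma_A\Pi_A$ has diagonal entries at most one and squared Frobenius norm at most $|A|^{3/2}$. The diagonal part of $u^T\varSigma_0u$ is at most $\|u\|_2^2$. Its off-diagonal part has conditional mean zero and variance at most $2s^4|A|^{3/2}=o_P(\Delta_p^4)$. Hence $v^T\varSigma_wv\le\Delta_p^2(1+o_P(1))$. Since $v^T\varepsilon$ is conditionally normal, Lemma~\ref{lem:fit} gives (c).
\end{proof}

The next lemma concerns only the benchmark. It is a Hellinger distance calculation of the kind used for the lower bounds in the rare and weak literature, carried out for a general $G$.

\begin{lemma}\label{lem:hell}
Assume (A1), (A2) and $p/n=p^{\gamma+o(1)}$, and fix $\sigma,a_0>0$. Suppose that the bound $R^*_{\sigma^2n_1}\ge\Phi(-\Delta_p)-o(1)$ fails. Then there are constants $x\in[0,\sigma a_0]$, $g_0\ge0$ and $\beta_0$ with
\begin{equation}\label{eq:exp}
\gamma-\beta_0-g_0^2\ge0,\qquad\gamma-2\beta_0-2g_0^2+(x+g_0)^2\ge0,
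\end{equation}
such that along a subsequence, with probability at least $p^{-\beta_0+o(1)}$, $\theta_1$ is non-zero and $\sigma|\theta_1|$ is within $o(\lambda)$ of $x\lambda$.
\end{lemma}

\begin{proof}
Reveal the strong features and their effects. If $\mu^{s}$ is the vector of these effects, they alone give error $E\Phi(-\|\mu^{s}\|_2)\ge\Phi(-\Delta_p)$, by convexity of $t\mapsto\Phi(-\sqrt t)$. Given $Y=\pm1$, the training and test values of the other features are i.i.d.\ pairs with density
\[
f_\pm(z,z')=E\{\phi(z-\sigma\theta_1)\phi(z'\mp\mu_1)\mid|\theta_1|\le a_0\lambda\}.
\]
The bound can fail only if $p\iint(f_+-f_-)^2/(f_++f_-)$ stays away from zero along a subsequence, since this quantity bounds the squared total variation distance between the product measures.

Let $h(z)=E\{\phi(z-\sigma\theta_1);\,0<|\theta_1|\le a_0\lambda\}$ and $\delta=a_0\lambda/\sqrt{n_1}\le1$. Then
\[
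|f_+-f_-|\le C\delta h(z)\phi(z')\sinh|z'|,\qquad f_++f_-\ge\{\phi(z)+h(z)\}\phi(z')/C .
\]
Hence $(p/n)\int h^2/(\phi+h)\ge p^{-o(1)}$. The range $|z|>(\sigma a_0+2)\lambda$ contributes at most $2p^{-4}$ to the integral. Split the range of $\sigma\theta_1$ into $O(\lambda)$ unit intervals, so that $h=\sum h_i$ and
\[
h^2/(\phi+h)\le C\lambda\sum_ih_i^2/(\phi+h_i).
\]
There are then an index $i$ and a point $z=O(\lambda)$ with
\[
(p/n)h_i(z)\ge p^{-o(1)},\qquad(p/n)h_i(z)^2/\phi(z)\ge p^{-o(1)}.
\]
Pass to a subsequence along which $z/\lambda\to y$, the $i$th interval divided by $\lambda$ converges to a point $x'$, and $\int h_i=p^{-\beta_0+o(1)}$. The first inequality ensures that $\beta_0$ is finite. Then $h_i(z)=p^{-\beta_0-(y-x')^2+o(1)}$. Taking $x=|x'|$ and $g_0=|y-x'|$ gives \eqref{eq:exp}, since $|y|\le x+g_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:bench}]
Suppose that the bound fails, and apply Lemma~\ref{lem:hell}. By (A2), $2\beta_0\ge\gamma+2c$. So \eqref{eq:exp} gives $2c\le(x+g_0)^2-2g_0^2\le2x^2$. Since $x^2<\max(\gamma,c)$, it follows that $0<x^2<\gamma$. Choose $a$ with $x<a<x/\sigma$. Then $N(a)\ge p^{1-\beta_0+o(1)}$ along the subsequence.

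If $g_0>0$, choose $g\in[0,g_0)$ with $a+g>x+g_0$. If $g_0=0$, choose $g=0$ and note that $2\beta_0\le\gamma+x^2<2\gamma$. In both cases
\begin{equation}\label{eq:strict}
\gamma-\beta_0-g^2>0,\qquad\gamma-2\beta_0-2g^2+(a+g)^2>0 .
\end{equation}
These inequalities imply \eqref{eq:rich} along the subsequence, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that one of the bounds is violated by a fixed amount along a subsequence. By Proposition~\ref{pr:rich}, no further subsequence is rich. Pass to one along which $p/n=p^{\gamma+o(1)}$. Choose $\sqrt{1-\alpha}<\sigma<1$ and $a_0$ with $\gamma<a_0^2<\max(\gamma,c)/\sigma^2$. Pass to a further subsequence along which $\Delta_p\to\Delta\in[0,\infty]$.

Eventually $(1-\alpha)n\le\sigma^2n_1$, so Proposition~\ref{pr:bench} gives $\limsup\Delta^*\le\Delta$. The three bounds are continuous and decreasing functions of the separation on $[0,\infty]$. Proposition~\ref{pr:strong} now contradicts the violation.
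\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Conditions (A1) and (A2) hold with any $0<c<\beta-\gamma/2$. For $\beta\le\gamma$, the maximum of $(x+g)^2-2g^2$ over $0\le g\le\sqrt{\gamma-\beta}$ is attained at $g=\min(x,\sqrt{\gamma-\beta})$. Substituting this value shows that \eqref{eq:exp} with $\beta_0\ge\beta$ forces $x^2\ge r^*$. It also shows that \eqref{eq:strict} with $\beta_0=\beta$ has a solution $g$ whenever $\beta<\gamma$ and $a^2>r^*$.

Let $r<r^*$. Choose $\sigma>1$ with $\sigma^2r<r^*$, and $a_0>\sqrt r$, so that $\Delta_p=0$ eventually. If the bound in Lemma~\ref{lem:hell} failed, we would have $x^2=\sigma^2r$ and $\beta_0\ge\beta$, which is impossible. Thus $R_n^*\ge R^*_{\sigma^2n_1}\to1/2$. White Gaussian noise belongs to $\mathcal Q_M$, so the minimax error tends to $1/2$. Theorem~\ref{thm:main}(a) shows that $\hat h$ attains this limit.

Let $r>r^*$. If $\beta<\gamma$, then $\Delta=\infty$, and any $a$ with $r^*<a^2<r$ shows that the sequence is rich. If $\beta\ge\gamma$, then $r>\gamma$. In this case choose $\gamma<a_0^2<r$, so that $\Delta_p\to\Delta$. Applying Propositions~\ref{pr:rich} and~\ref{pr:strong} along subsequences gives $\limsup R(\hat h)\le\psi(\Delta)$ for every sequence of centers and noise distributions. Under white Gaussian noise they give $\limsup R_n^*\le\Phi(-\Delta)$.

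The matching lower bounds are needed only for finite $\Delta$. Then $\|\mu\|_2\to\Delta$ in probability, since $k\to\infty$. Revealing $\mu$ gives $\liminf R_n^*\ge\Phi(-\Delta)$. The extremal distribution of Section~\ref{sec:example} has $E|\varepsilon_j|^3\le2\max(1,\Delta)\le M$. Under this distribution every rule has error at least $E\Phi(-\|\mu\|_2/\sqrt V)\to\psi(\Delta)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:dense}]
Let $K_p=\{k^2/(np)\}^{1/3}\to\infty$ and $\delta^2=\delta_p^2=K_pp/k^2$, so that $n\delta^2=K_p^{-2}\to0$. Take $\nu=0$. Under white Gaussian noise, the rule $\sign(\sum_jX_j)$ has separation $(1+o_P(1))k\delta/\sqrt p\to\infty$. It needs no training data, which proves the first claim.

Under equicorrelation, a sufficient training statistic and the new observation have coordinates
\[
\sqrt n\mu_j+(Z_0+Z_j)/\sqrt2,\qquad Y\mu_j+(Z_0'+Z_j')/\sqrt2,
\]
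with independent standard normal variables. Reveal $Z_0$ and $Y\pi\delta+Z_0'/\sqrt2$. The distributions of the latter under $Y=\pm1$ are at total variation distance $O(\delta)$. Given $Y$, the remaining information is independent of these two variables. It consists of $p$ independent pairs $(a_j+Z_j,\ Yb_j+Z_j')$, where $a_j=\sqrt{2n}\mu_j$ and $b_j=\sqrt2(\mu_j-\pi\delta)$.

Let $\Lambda_\pm$ be the density of one pair under $Y=\pm1$, relative to $N(0,I_2)$. The term with $\mu_j=0$ shows that $\Lambda_++\Lambda_-\ge1/2$. Since $Eb_1=0$ and $E|b_1|^3\le C\pi\delta^3$, the squared norm of $\Lambda_+-\Lambda_-$ in $L^2(N(0,I_2))$ is
\[
4E\{e^{a_1a_2}\sinh(b_1b_2)\}=4E\sinh(b_1b_2)+O(\pi^2n\delta^4)=O(\pi^2\delta^6+\pi^2n\delta^4).
\]
The squared Hellinger distance between the product measures is therefore $O(p\pi^2n\delta^4)=O(1/K_p)$. It tends to zero, so every rule has error at least $1/2-o(1)$.
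\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Bickel and Levina(2004)]{BL} Bickel, P. J. and Levina, E. (2004). Some theory for Fisher's linear discriminant function, `naive Bayes', and some alternatives when there are many more variables than observations. \emph{Bernoulli} 10, 989--1010.
\bibitem[Catoni(2012)]{Catoni} Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48, 1148--1185.
\bibitem[Cochran(1964)]{Cochran} Cochran, W. G. (1964). On the performance of the linear discriminant function. \emph{Technometrics} 6, 179--190.
\bibitem[Csisz\'ar et al.(2005)]{CMS} Csisz\'ar, V., M\'ori, T. F. and Sz\'ekely, G. J. (2005). Chebyshev-type inequalities for scale mixtures. \emph{Statist. Probab. Lett.} 71, 323--335.
\bibitem[Devroye and Lugosi(2001)]{DL} Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.
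\bibitem[Diaconis and Freedman(1984)]{DF} Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.
\bibitem[Dicker and Zhao(2014)]{DZ} Dicker, L. H. and Zhao, S. D. (2014). Nonparametric empirical Bayes and maximum likelihood estimation for high-dimensional data analysis. arXiv:1407.2635.
\bibitem[Donoho and Jin(2009)]{DJ} Donoho, D. and Jin, J. (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. \emph{Phil. Trans. R. Soc. A} 367, 4449--4470.
\bibitem[Efron(2010)]{Efron} Efron, B. (2010). Correlated $z$-values and the accuracy of large-scale statistical estimates. \emph{J. Amer. Statist. Assoc.} 105, 1042--1055.
\bibitem[Fan et al.(2013)]{FJY} Fan, Y., Jin, J. and Yao, Z. (2013). Optimal classification in sparse Gaussian graphic model. \emph{Ann. Statist.} 41, 2537--2571.
\bibitem[Forster and Warmuth(2002)]{FW} Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 76--102.
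\bibitem[Gaynanova et al.(2013)]{GBW} Gaynanova, I., Booth, J. G. and Wells, M. T. (2013). Supervised classification using sparse Fisher's LDA. arXiv:1301.4976.
\bibitem[Greenshtein and Park(2009)]{GP} Greenshtein, E. and Park, J. (2009). Application of non parametric empirical Bayes estimation to high dimensional classification. \emph{J. Mach. Learn. Res.} 10, 1687--1704.
\bibitem[Hall and Jin(2010)]{HJ} Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. \emph{Ann. Statist.} 38, 1686--1732.
\bibitem[Ingster et al.(2009)]{IPT} Ingster, Y. I., Pouet, C. and Tsybakov, A. B. (2009). Classification of sparse high-dimensional vectors. \emph{Phil. Trans. R. Soc. A} 367, 4427--4448.
\bibitem[Kotekal and Gao(2021)]{KG} Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under correlation. arXiv:2110.12966.
\bibitem[Lanckriet et al.(2002)]{MPM} Lanckriet, G. R. G., El Ghaoui, L., Bhattacharyya, C. and Jordan, M. I. (2002). A robust minimax approach to classification. \emph{J. Mach. Learn. Res.} 3, 555--582.
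\bibitem[Lee et al.(2008)]{LNW} Lee, A. B., Nadler, B. and Wasserman, L. (2008). Treelets: an adaptive multi-scale basis for sparse unordered data. \emph{Ann. Appl. Statist.} 2, 435--471.
\bibitem[Moryoussef and Kipnis(2026)]{MK} Moryoussef, G. and Kipnis, A. (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.
\bibitem[Jin(2009)]{Jin} Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. \emph{Proc. Natl. Acad. Sci. USA} 106, 8859--8864.
\bibitem[Sudakov(1978)]{Sudakov} Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Math. Dokl.} 19, 1578--1582.
\end{thebibliography}

\end{document}
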